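# How Few Is a Few? A Threshold Law for Sparse Representatives of Log-Concave Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse modeling representative selection summarizes $N$ data points by the nonzero rows of the solution of a convex program. We study which points are selected, and how many, for the exact and the regularized $\ell_{1,2}$ programs on high-dimensional log-concave data. The data may form several classes with different covariances, subject to a regularity condition that is automatic for one class without regularization. Let $d$ be the effective dimension, let $N\ge d^{1+\delta}$, and let $N$ and the ambient dimension be at most $\exp(d^{o(1)})$.

We show that the program decouples. Up to a vanishing relative $\ell_1$ error, its row norms are soft thresholds of one explicit quadratic score, provided that at most $d^{7/4-\delta}$ points are expected to pass the threshold. Every class that is not dominated by the others keeps at least $d^{-o(1)}\min(N,d^{3/2})$ representatives. For $N\le d^{2-\delta}$, we find the asymptotic fraction of points kept across the transition at $N\asymp d/\sigma$, where $\sigma$ is the standard deviation of the score. The same theorems describe the contact points of the Löwner ellipsoid of random points in an arbitrary convex body.

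## 1. Introduction

A large dataset is easier to store and inspect if it can be replaced by a few of its own points. Elhamifar, Sapiro and Vidal [9] proposed to find such points by convex optimization. For a data matrix $Y=[y_1\ \cdots\ y_N]\in\mathbb R^{m\times N}$, their method, SMRS, with the $\ell_{1,2}$ penalty solves

$$\min_C\ \lambda\sum_i\|c^i\|_2+\tfrac12\|Y-YC\|_F^2\quad\text{s.t.}\quad \mathbf 1^\top C=\mathbf 1^\top, \tag{1}$$

where $c^i$ is the $i$-th row of $C$. By $\lambda=0$ we mean the exact program, which minimizes $\sum_i\|c^i\|_2$ under the additional constraint $Y=YC$. Points with nonzero rows are the representatives, and the row norms rank them.

The method is meant to select few points and to give each class a suitable share. Its geometric justification is that representatives are vertices of the convex hull. In high dimension, however, every sample point is typically a vertex. The vertex description then gives no information on which points are chosen, on their ranking, or on their number.

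**Prior Work.** The guarantees in [9] concern hull vertices and independent subspaces. Later work studied other selection objectives [8, 22] and faster solvers [5]. A related group lasso appears in [2], and the connection between the group lasso and Bayesian A-optimal design is developed in [18].

The D-optimal analogue of (1) computes the Löwner ellipsoid, the enclosing ellipsoid of least volume [20]. It is determined by between $m+1$ and $m(m+3)/2$ contact points [13]. Experiments relate the difficulty of finding it to the kurtosis of the data [3]. Screening rules [10] and leverage score sampling [11] discard points in advance, but they do not identify the optimal weights.

Two other high-dimensional phenomena are related. One is support vector proliferation [12]. The other is the threshold for fitting an ellipsoid through all points of a sample [7, 16, 17], which is of order $m^2$ and concerns feasibility.

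Our proofs use concentration for log-concave measures [4, 14], a near-orthogonality argument in the style of [1], and leave-one-out resolvent identities familiar from robust scatter estimation [6].

**Paper Contributions.** Under the assumptions of Section 2.3, we obtain the following results.

– We approximate the whole vector of row norms by an explicit rule that looks at one point at a time, and we bound the error (Theorem 1).

– We show that every non-dominated class keeps at least $d^{-o(1)}\min(N,d^{3/2})$ points, although the effective dimension is only $d$ (Theorem 2).

– Under further conditions on the tail of the score, we identify the selected set up to a narrow band of scores and few exceptions. These conditions hold automatically near the transition to sparsity, when it occurs below $d^{2-\delta}$ (Theorems 3 and 4).

– For independent symmetric features with variances $j^{-\gamma}$, $\gamma>1$, and fixed $\lambda>0$, we find the critical exponent $\gamma=5/4$. Below it, almost every point is a representative (Corollary 1).

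## 2. Problem Formulation

### 2.1. Row Norms as Design Weights

Put $z_i=(1,y_i)$ and

$$S=\frac1N\sum_i z_iz_i^\top,\qquad \Lambda=\frac{\lambda}{\sqrt N}\operatorname{diag}(0,I_m),\qquad M(w)=\Lambda+\sum_iw_iz_iz_i^\top .$$

We minimize over $w\ge0$ one of two functions, indexed by $\kappa\in\{1,2\}$:

$$F_1(w)=-\log\det M(w)+\sum_iw_i,\qquad F_2(w)=\operatorname{tr}\big(SM(w)^{-1}\big)+\sum_iw_i. \tag{2}$$

Both are $+\infty$ when $M(w)$ is singular. For $\kappa=1$ we always take $\lambda=0$. A minimizer of $F_1$ gives the Löwner ellipsoid $\{y:z^\top M(w)^{-1}z\le1\}$, and its entries are John's weights on the contact points [20]. The case $\kappa=2$ is SMRS, by the following standard reformulation (cf. [18]).

**Lemma 1.** *Suppose that $\lambda>0$ or that $S$ is invertible. If $C$ solves (1), then $w_i=\|c^i\|_2/\sqrt N$ minimizes $F_2$.*

*Proof.* We have $2\|c^i\|=\min_{\omega_i\ge0}(\omega_i+\|c^i\|^2/\omega_i)$, with $0/0=0$, attained at $\omega_i=\|c^i\|$. For fixed $\omega=\sqrt N w$, minimize $\sum_i\|c^i\|^2/\omega_i+\|Y-YC\|_F^2/\lambda$ under the constraints, omitting the last term if $\lambda=0$. This is a least-norm problem in each column. Its total value is $\sum_jz_j^\top(\sqrt N M(w))^{-1}z_j$. Adding $\sum_i\omega_i$ gives $\sqrt NF_2(w)$. ∎

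In both cases we call $y_i$ a *representative* if $w_i>0$. We write $K$ for the number of representatives.

### 2.2. The Threshold Rule

The points are independent and form a fixed number of classes. Class $\ell$ has $N_\ell$ points drawn from a log-concave law, which may be supported on an affine subspace. If $\lambda=0$, we take the ambient space to be the affine hull of all the supports. Let $\Sigma_\ell=\mathbb E_\ell\, zz^\top$ and $\bar\Sigma=\mathbb ES$.

First give each class a single weight. Replace $S$ by $\bar\Sigma$, $M(w)$ by $\Lambda+\sum_\ell\theta_\ell\Sigma_\ell$, and $\sum_iw_i$ by $\sum_\ell\theta_\ell$ in (2). Let $\theta\ge0$ minimize the resulting function, and put

$$H=\Lambda+\sum_\ell\theta_\ell\Sigma_\ell,\quad \Theta=\sum_\ell\theta_\ell,\quad a_\ell=\operatorname{tr}(H^{-1}\Sigma_\ell),\quad d_\ell=\theta_\ell a_\ell,\quad d=\sum_\ell d_\ell .$$

We call $d$ the *effective dimension*. The *score* of a point is

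$$s=z^\top H^{-1}z\quad(\kappa=1),\qquad s=z^\top H^{-1}\bar\Sigma H^{-1}z\quad(\kappa=2).$$

Optimality of $\theta$ gives $\mathbb E_\ell s\le1$, with equality when $\theta_\ell>0$. For such a class, define the threshold $t_\ell$ and the predicted weights by

$$N_\ell\,\mathbb E_\ell(s-t_\ell)_+=\kappa d_\ell,\qquad w_i^0=\frac{(s_i-t_\ell)_+}{\kappa a_\ell}. \tag{3}$$

In the other classes put $w_i^0=0$. Summing over the classes with $\theta_\ell>0$, let

$$k_\ell=N_\ell\,\mathbb P_\ell(s>t_\ell),\qquad k=\sum_\ell k_\ell,\qquad \Delta=1+\sum_\ell N_\ell\,\mathbb E_\ell(s-t_\ell)_+^2 .$$

Thus $k$ is the predicted number of representatives.

For one class and $\lambda=0$, we have $d=m+1$ and $s=(1+r)/d$. Here $r$ is the squared Mahalanobis distance from the mean.

### 2.3. Assumptions

We consider sequences of models with $d\to\infty$, and we fix $\delta\in(0,1/2)$ and $c_0>0$. Let $V_\ell=\Theta H^{-1/2}\Sigma_\ell H^{-1/2}$. Let $G=I$ if $\kappa=1$, and $G=\sum_\ell(N_\ell/N)V_\ell$ if $\kappa=2$. All our results assume the following.

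**(A1)** $N\ge d^{1+\delta}$, $\ \log N+\log m\le d^{o(1)}$, and $N_\ell\ge c_0N$ for each $\ell$.

**(A2)** Each class is either *active*, meaning $\theta_\ell\ge c_0\Theta$, or *dominated*, meaning $\mathbb E_\ell s\le1-c_0$, $\|V_\ell\|\le1/c_0$ and $\operatorname{tr}V_\ell\le d/c_0$.

**(A3)** $\operatorname{tr}\big(G(\sum_\ell\beta_\ell V_\ell)^2\big)\ge c_0d\sum_\ell\beta_\ell^2$ for all real $\beta_\ell$ indexed by the active classes.

For one class, (A2) is automatic and (A3) reads $\operatorname{tr}V^3\ge c_0\operatorname{tr}V$. If also $\lambda=0$, then $V=I$, so **every log-concave law satisfies (A2) and (A3)**. For several classes, (A3) also requires their second moments to be distinguishable.

Some statements need the rule (3) to be *nondegenerate*, meaning $\mathbb E M(w^0)\succeq d^{-o(1)}H$.

**Notation.** An event is *overwhelming* if it fails with probability at most $\exp(-d^c)$ for some $c>0$ and all large $d$. We write $X\prec X'$, or $X=O_\prec(X')$, if $|X|\le d^aX'$ is overwhelming for every fixed $a>0$. By (A1), such bounds hold simultaneously for all points and all pairs of points. The symbols $\lesssim$ and $\asymp$ hide constants. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms.

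## 3. Weights of Representatives

The program couples all $N$ points. Our main result compares its solution with (3), in which each weight depends on one point only. Put

$$\mathcal E=\sqrt\Delta+\Delta d/N+\chi,$$

where $\chi=1$ if $\kappa=1$ or the rule is nondegenerate, and $\chi=d^{1/4}$ otherwise.

**Theorem 1.** *Assume (A1)–(A3), and let $w$ be any minimizer of $F_\kappa$. For a point of an active class $\ell$, put $e_i=a_\ell(w_i-w_i^0)$. Then*

$$\sum_{i\ \mathrm{active}}\min(e_i^2,|e_i|)\prec\mathcal E,\qquad \frac1\Theta\sum_{i=1}^N|w_i-w_i^0|\prec\frac{\sqrt{\mathcal Ek}}{d}. \tag{4}$$

*In particular, if $k\le d^{7/4-\delta}$, then for some $c>0$, with overwhelming probability,*

$$\sum_i|w_i-w_i^0|\le d^{-c}\sum_iw_i^0 .$$

For scale, $\sum_i(a_\ell w_i^0)^2$ has mean $(\Delta-1)/\kappa^2$. The last conclusion needs neither nondegeneracy nor any regularity of the tail of the score.

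## 4. Number of Representatives

Let $K_\ell$ be the number of representatives in class $\ell$. We begin with a lower bound that needs no further assumption.

**Theorem 2.** *Under (A1)–(A3), every active class satisfies $\min(N,d^{3/2})\prec K_\ell$.*

Upper bounds require more work, because (4) alone does not exclude many tiny positive weights.

**Theorem 3.** *Assume (A1)–(A3). Suppose also that the rule is nondegenerate, that $k\le d^{2-\delta}$, and that $k\Delta\le d^{2+o(1)}$. Put $\eta=d^{1-\delta/8}/k$. Apart from $O_\prec(d^{-\delta/4}k)$ exceptions:*

1. *points of active classes with $s_i\ge t_\ell+\eta$ are representatives;*
2. *points of active classes with $s_i\le t_\ell-\eta$ are not;*
3. *points of dominated classes are not.*

*For $\kappa=1$, the same holds with "contact points" in place of "representatives".*

The condition on $k\Delta$ says that the overshoot above the threshold has comparable mean and root mean square. Near the transition to sparsity, this condition and nondegeneracy follow from log-concavity. Let $\sigma_\ell$ be the standard deviation of the score in class $\ell$, and put

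$$\alpha_\ell=N_\ell\sigma_\ell/d_\ell .$$

**Theorem 4.** *Assume (A1)–(A3), $N\le d^{2-\delta}$, and $\alpha_\ell\le d^{o(1)}$ for all active classes. Then, with overwhelming probability, $K_\ell=(1+o(1))k_\ell$ for every active class. Moreover,*

$$1-4\alpha_\ell^2\le k_\ell/N_\ell\lesssim\alpha_\ell^{-1/3}. \tag{5}$$

Consider one class with $\lambda=0$. Then $\alpha=N\sqrt{\operatorname{Var}r}/d^2$. Within the range of Theorem 4, the transition therefore occurs at

$$N\asymp d^2\big/\sqrt{\operatorname{Var}r}.$$

The thin-shell theorem [15, Theorem 1.1] states that $\operatorname{Var}r\lesssim m$ for every log-concave law. Hence, for every such law, SMRS keeps all but $o(N)$ points when $d^{1+\delta}\le N=o(d^{3/2})$. In the same range, all but $o(N)$ of $N$ uniform points in any convex body lie on their Löwner ellipsoid.

## 5. Practical Consequences

### 5.1. Decaying Spectra

Regularization lowers the effective dimension. Whether it produces a short summary depends on how fast the spectrum decays.

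**Corollary 1.** *Consider one class with independent, symmetric, log-concave coordinates. The following hold with overwhelming probability.*

*(a) Under (A1) and (A3), if $N/d^{3/2}\to\infty$, then $\sigma\asymp d^{-1/2}$ and*

$$K=(1+o(1))\frac{\kappa d}{\sigma}\sqrt{2\log(N/d^{3/2})}.$$

*(b) Let coordinate $j$ have variance $j^{-\gamma}$. Fix $\gamma>1$ and $\lambda>0$, and let $N\to\infty$ with $N\le m\le N^{O(1)}$. Then SMRS selects*

$$K=(1-o(1))N\quad\text{if }\gamma<5/4,\qquad K\asymp N^{3/(4\gamma-2)}\sqrt{\log N}\quad\text{if }\gamma>5/4 .$$

### 5.2. Bounded Data

The slow growth in Corollary 1(a) is not universal. Removing the points of large norm from a distribution can greatly increase the number of representatives.

**Corollary 2.** *Let the data be standard Gaussian conditioned on $|y|^2\le m$, and let $\lambda=0$. If $N/d^{3/2}\to\infty$ and $N\le d^{5/2-\delta}$, then $K\asymp d^{3/4}\sqrt N$ with overwhelming probability.*

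### 5.3. Neglected Classes

A large class need not receive a comparable share of the weight. Take $\lambda=0$ and the classes $\mathcal N(0,I)$ and $\mathcal N(0,2I)$ in any fixed proportions. If $H$ is a multiple of $\Sigma_2$, then $\mathbb E_1s/\mathbb E_2s\to1/2$. So the population optimum has $\theta_1=0$, and the first class is dominated. By (17) below, it receives a vanishing share of the total row norm, even if it contains 99% of the data.

## 6. Proofs

We expand the objective around a matrix built from the predicted weights. The gradient there nearly satisfies the optimality conditions. The remainder of the expansion then controls the distance between the true and predicted weights.

### 6.1. Normalization and Concentration

For a point $i$ of class $\ell$, put

$$x_i=\Theta^{1/2}H^{-1/2}z_i,\qquad X_i=x_ix_i^\top,\qquad \xi_i=X_i-V_\ell .$$

Let $p=w/\Theta$, $p^0=w^0/\Theta$, $\pi_\ell=\theta_\ell/\Theta$, $b=\Theta^\kappa$ and $\hat G=N^{-1}\sum_iX_i$. Up to an additive constant or a positive factor, the objective is

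$$\varphi(M_p)+b\sum_ip_i,\qquad M_p=I-\sum_\ell\pi_\ell V_\ell+\sum_ip_iX_i .$$

Here $\varphi(M)=-\log\det M$ for $\kappa=1$, and $\varphi(M)=\operatorname{tr}(\hat GM^{-1})$ for $\kappa=2$. Also $x_i^\top Gx_i=bs_i$, and on active classes $p_i^0=(s_i-t_\ell)_+/(\kappa\operatorname{tr}V_\ell)$.

The matrix $\sum_\ell\pi_\ell V_\ell$ is at most $I$ and has trace $d$. By (A2), all the $V_\ell$ and $G$ have bounded norm and trace $O(d)$. For an active class, $b=\operatorname{tr}(GV_\ell)\gtrsim\operatorname{tr}(GV_\ell^2)\gtrsim d$ by (A3). Hence $b\asymp\operatorname{tr}V_\ell\asymp d_\ell\asymp d$ for active classes.

We use two published facts about log-concave laws.

- A polynomial $f$ of degree at most two satisfies $\|f\|_{L^q}\lesssim q^2\|f\|_{L^2}$ for $q\ge2$. If it is nonzero in $L^2$, then $\mathbb P(|f|\le\epsilon\|f\|_{L^2})\lesssim\sqrt\epsilon$ [4].
- An isotropic log-concave law in dimension at most $m$ satisfies $\operatorname{Var}f\lesssim(\log m)\,\mathbb E|\nabla f|^2$ [14].

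Each $x_i$ is an affine image of an isotropic log-concave vector. Thus, uniformly over deterministic vectors $v$ and matrices $Z$,

$$v^\top x_i\prec|v|,\qquad \langle Z,\xi_i\rangle\prec\|V_\ell^{1/2}ZV_\ell^{1/2}\|_F\lesssim\|Z\|_F. \tag{6}$$

The same holds when $v$ and $Z$ are independent of $x_i$. In particular, for $i\ne j$,

$$|x_i|^2-\operatorname{tr}V_\ell,\quad b(s_i-\mathbb E_\ell s),\quad x_i^\top x_j,\quad x_i^\top Gx_j\quad\text{are all }O_\prec(\sqrt d). \tag{7}$$

Put $\Gamma=\sqrt d+d^2/N$, so that $\Gamma\lesssim d^{1-\delta}$. Jensen's inequality gives $t_\ell\ge1-\kappa d_\ell/N_\ell$. Since $d_\ell/N_\ell\ge\exp(-d^{o(1)})$, the tail bound (7) gives $(t_\ell-1)_+\prec d^{-1/2}$. Together with Cauchy–Schwarz in (3), these estimates yield

$$b(1-t_\ell)\prec\Gamma,\qquad p_i^0\prec\Gamma/d^2,\qquad d^2/N\le d^2/k\le\Delta\prec\Gamma. \tag{8}$$

Consequently $k\ge d$ for large $d$, and $\Gamma^2/d\lesssim\mathcal E\prec\Gamma$.

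Since $N_\ell\mathbb E_\ell p_i^0=\pi_\ell$, we can write

$$M_{p^0}=I+B+U,\qquad B=\sum_i\big(p_i^0X_i-\mathbb E[p_i^0X_i]\big),\qquad U=\sum_i\mathbb E[p_i^0\xi_i].$$

Applying (6) with the deterministic matrix $Z=U$ gives $\|U\|_F^2\prec\|U\|_F$. Hence $\|U\|_F\prec1$.

We now apply the scalar and matrix Bernstein inequalities [21], truncating at the bounds (7) and (8). The moment inequality above makes the truncation errors negligible. The summands of $B$ have norm $O_\prec(\Gamma/d)$. Their matrix variance is $O_\prec(\Gamma/d)$, and their total Frobenius variance is $O_\prec(\Delta)$. Therefore

$$\|B\|\prec\sqrt{\Gamma/d},\qquad \|B\|_F\prec\sqrt\Delta,\qquad \langle B,Z\rangle\prec\sqrt\Delta\,\|Z\| \tag{9}$$

for deterministic $Z$. In the same way, $d^2|p^0|^2\prec\Delta$, and $p^0$ has mass $\pi_\ell+O_\prec(\sqrt\Delta/d)$ on class $\ell$.

Let $p_i^{\rm u}=\pi_\ell/N_\ell$ be the weights that are uniform within classes. The bounds (9) also hold for $M_{p^{\rm u}}-I$ and, when $\kappa=2$, for $\hat G-G$. In particular, Lemma 1 applies with overwhelming probability, since $G\succeq c_0I$ when $\lambda=0$.

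Every minimizer satisfies $|p|_1\lesssim1$. For $\kappa=1$, optimizing the scale gives $|p|_1=1$. For $\kappa=2$, the number $b|p|_1$ is at most the objective at $p^{\rm u}$, which is $O(d)$.

### 6.2. Near-Orthogonality

The optimal weights depend on all the data, so we need an estimate that is uniform over weight vectors.

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_N$ be independent vectors with $|\zeta_i|\prec D$ and with $\langle v,\zeta_i\rangle\prec|v|$ uniformly over deterministic $v$. Then, simultaneously for all $u\in\mathbb R^N$,*

$$\Big|\sum_iu_i\zeta_i\Big|^2=\sum_iu_i^2|\zeta_i|^2+O_\prec\big(D|u||u|_1+|u|_1^2\big).$$

*Proof.* Fix $a>0$ and put $L=d^a$. For a set $J$ with a choice of signs, let $\zeta_J$ be the signed sum of its vectors. With overwhelming probability, all $|\zeta_i|\le LD$, and every nonempty signed set $J$ has the following property:

> Fewer than $|J|/2$ indices $j\notin J$ satisfy $|\langle\zeta_J,\zeta_j\rangle|>L|\zeta_J|$.

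Indeed, conditioning on the vectors in $J$ bounds the failure probability by $\sum_{n\ge1}(2N)^n(Ne^{-d^c})^{n/2}$.

Let $\beta_n=\max_{|J|\le n}|\zeta_J|$. Let $\psi(n,n')$ be the largest value of $|\langle\zeta_J,\zeta_{J'}\rangle|$ over disjoint signed sets of sizes at most $n$ and $n'$. Separating the exceptional indices in $J'$ gives

$$\psi(n,n')\le L\beta_nn'+\psi(n/2,n).$$

By iteration, $\psi(n,n')\le3L\beta_nn'$ for $n\le n'$.

The off-diagonal part of a squared sum is four times the expected inner product between the two parts of a random bipartition. Hence $\beta_n^2\le nL^2D^2+12Ln\beta_n$, and so $\beta_n\le LD\sqrt n+12Ln$. For all $n,n'$, it follows that

$$\psi(n,n')\lesssim L^2\big(Dn'\sqrt n+Dn\sqrt{n'}+nn'\big).$$

For general $u$, take a random bipartition again and write $u_i=\int_0^\infty\operatorname{sign}(u_i)\mathbf 1_{|u_i|>h}\,dh$. The function $n(h)=\#\{i:|u_i|>h\}$ has integral $|u|_1$. It vanishes for $h\ge|u|$ and is at most $\min(N,|u|^2/h^2)$. Thus $\int\sqrt{n(h)}\,dh\le(1+\log N)|u|$. Integrating the bound on $\psi(n(h),n(h'))$ proves the lemma. ∎

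Apply the lemma to the $x_i$, with $D=\sqrt d$. It gives $\|\sum_{i\in J}X_i\|\prec d+|J|$ for all $J$. Integrating over level sets, we obtain

$$\Big\|\sum_iu_iX_i\Big\|\prec d|u|_\infty+|u|_1. \tag{10}$$

Applied to the $\xi_i$, with $D=d$, the lemma and duality give

$$\Big\|\sum_iu_i\xi_i\Big\|_F\prec d|u|+|u|_1,\qquad \sum_{i\in J}\langle Z,\xi_i\rangle^2\prec(d^2+|J|)\|Z\|_F^2. \tag{11}$$

These bounds hold simultaneously for all $u$, $J$ and $Z$.

### 6.3. Approximate Optimality

We expand around $M_0=I+B$, which is close to the identity even when $M_{p^0}$ is nearly singular. Let $A_0=-\nabla\varphi(M_0)$. Thus $A_0=M_0^{-1}$ for $\kappa=1$, and $A_0=M_0^{-1}\hat GM_0^{-1}$ for $\kappa=2$. Put $g_i=b-\langle A_0,X_i\rangle$.

**Lemma 3.** *There are random numbers $\mu_\ell\prec\Gamma$ such that, on each active class,*

$$g_i=b(t_\ell-s_i)_++\mu_\ell+O_\prec(\mathcal E). \tag{12}$$

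*On dominated classes, $g_i\ge c_0b/2$ with overwhelming probability.*

*Proof.* Define $A_{(i)}$ as $A_0$, but using $M_{(i)}=M_0-p_i^0X_i$ and $\hat G-X_i/N$. These matrices are independent of $x_i$. By (8) and (9),

$$\|A_{(i)}-G\|_F\prec\sqrt\Delta,\qquad \|A_{(i)}-A_0\|_*\prec\Gamma/d .$$

Also $\langle A_0-G,V_\ell\rangle\prec\Delta$. To see this, expand $A_0-G$ in $B$ and, for $\kappa=2$, in $\hat G-G$. The linear terms are controlled by the last bound in (9). The remainder has nuclear norm $O_\prec(\Delta)$.

The same reasoning applies to $M_{(i)}^{-1}-I$. With (6) and (7), it gives

$$h_i:=x_i^\top M_{(i)}^{-1}x_i=\operatorname{tr}V_\ell+O_\prec(\Gamma).$$

By the Sherman–Morrison formula,

$$\langle A_0,X_i\rangle=\frac{x_i^\top A_{(i)}x_i+(\kappa-1)h_i^2/N}{(1+p_i^0h_i)^\kappa}.$$

By (6), the numerator equals $bs_i+\tau_\ell+O_\prec(\sqrt\Delta+\Gamma^2/d)$, where

$$\tau_\ell=\langle A_0-G,V_\ell\rangle+(\kappa-1)(\operatorname{tr}V_\ell)^2/N\prec\Delta .$$

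On a dominated class the denominator is one, and (7) proves the claim.

On an active class, $p_i^0h_i\prec\Gamma/d$ and the numerator is $b+O_\prec(\Gamma)$. Expanding the denominator gives

$$\langle A_0,X_i\rangle=bs_i+\tau_\ell-\kappa b\,p_i^0\operatorname{tr}V_\ell+O_\prec(\mathcal E)=b\min(s_i,t_\ell)+\tau_\ell+O_\prec(\mathcal E).$$

Take $\mu_\ell=b(1-t_\ell)-\tau_\ell$. ∎

### 6.4. Proof of Theorems 1 and 2

Let $p$ be a minimizer, and put $u=p-p^0$ and $W=U+\sum_iu_iX_i$. Then $M_p=M_0+W$. Let $\rho_\ell$ be the sum of the $u_i$ over the active class $\ell$. Let $P$ be the total weight of $p$ on dominated classes.

Up to a constant independent of $p$, the objective is exactly

$$\sum_iu_ig_i+\mathcal B(W),\qquad \mathcal B(W)=\varphi(M_0+W)-\varphi(M_0)+\langle A_0,W\rangle\ge0.$$

For $\kappa=2$, $\mathcal B(W)=\operatorname{tr}(A_0WM_p^{-1}W)$. For $\kappa=1$, it is the sum of $x-\log(1+x)$ over the eigenvalues $x$ of $M_0^{-1/2}WM_0^{-1/2}$.

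**Step 1: an upper bound on $\mathcal B(W)$.** Compare $p$ with $p'=(1-\epsilon)p^0+\epsilon p^{\rm u}$, where $0\le\epsilon\le\Gamma^{-1/2}$. By (9), its matrix $W'$ satisfies $\|W'\|_F\prec1$, and $M_{p'}\succeq\epsilon I/2$. Its linear term is $O_\prec(\epsilon\Gamma)$, since $g_i\prec\Gamma$ on active classes. We choose $\epsilon$ as follows.

- If the rule is nondegenerate, take $\epsilon=0$. Then $M_{p^0}=I+U+B$ has inverse of norm $O_\prec(1)$, so $\mathcal B(W')\prec1$.
- If $\kappa=1$, take $\epsilon=1/\Gamma$. For $x\ge-1+\epsilon/4$ we have $x-\log(1+x)\lesssim x^2\log(1/\epsilon)$, so again $\mathcal B(W')\prec1$.
- Otherwise take $\epsilon=\Gamma^{-1/2}$. Both $\epsilon\Gamma$ and $\mathcal B(W')$ are $O_\prec(\sqrt\Gamma)$, and $\sqrt\Gamma\le d^{1/4}+\sqrt\Delta$.

In each case the value at $p'$ is $O_\prec(\mathcal E)$. Now use Lemma 3, the bound $|u|_1\lesssim1$, and the inequality $u_i(t_\ell-s_i)_+\ge0$. Optimality of $p$ gives

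$$\mathcal B(W)+dP\prec\mathcal E+\Gamma|\rho|. \tag{13}$$

**Step 2: a test matrix.** The remainder $\mathcal B$ grows only linearly in large weights, so we clip them. Fix $0<a<\delta/10$ and put $T=d^a$. Let $\bar u_i=\min(u_i,T/d)$ on active classes and $\bar u_i=0$ elsewhere. Put $\tilde u=u-\bar u\ge0$, and let $\bar\rho_\ell$ be the class sums of $\bar u$. Define

$$Q=\sum_i\bar u_iX_i,\qquad R=1+d^2|\bar u|^2+d|\bar\rho|^2+d|\tilde u|_1 .$$

Since $u_i\ge-p_i^0\ge-1/d$, the bounds (10) and (11) give $\|Q\|\prec T$ and $\|Q\|_F^2\prec R$. We claim that, for a constant $c>0$,

$$\operatorname{tr}(GQW)\ge cR-O_\prec(1+dP). \tag{14}$$

We treat the three parts of $W=Q+U+\sum_i\tilde u_iX_i$ in turn.

First write $Q=\sum_i\bar u_i\xi_i+\sum_\ell\bar\rho_\ell V_\ell$. To the first sum, apply Lemma 2 with the vectors $\xi_iG^{1/2}$, whose squared norms are of order $d^2$ on active classes by (7). To the second sum, apply (A3). The cross term is $O_\prec(\sqrt d\,|\bar\rho|)$ by (6). Hence

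$$\operatorname{tr}(GQ^2)\ge c\big(d^2|\bar u|^2+d|\bar\rho|^2\big)-O_\prec(\sqrt R).$$

Second, $\operatorname{tr}(GQU)\prec\sqrt R$.

Third, (7) gives

$$\operatorname{tr}(GQX_i)=\bar u_i\,bs_i|x_i|^2+O_\prec(d).$$

If $i$ is active and $\tilde u_i>0$, the first term is of order $Td$, so this trace is at least $d$. If $i$ is dominated, the trace is $O_\prec(d)$. Adding the three parts and absorbing $O_\prec(\sqrt R)$ proves (14).

**Step 3: a lower bound on $\mathcal B(W)$.** Put $h=T^{-3}$.

For $\kappa=1$, use the inequality $-\log\det M\ge\log\det A+(m+1)-\langle A,M\rangle$ with $A=A_0-hQ$. Since $h\|Q\|=o(1)$, it gives

$$\mathcal B(W)\ge h\operatorname{tr}(QW)-O(h^2\|Q\|_F^2).$$

For $\kappa=2$, completing the square gives $WM_p^{-1}W\succeq h(QW+WQ)-h^2QM_pQ$. We pair this inequality with $A_0$. The decomposition of $W$ in Step 2 shows that

$$\operatorname{tr}(QM_pQ)\prec T^2R,\qquad \|QW\|_*\prec TR .$$

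Moreover $\|A_0-G\|\prec\sqrt{\Gamma/d}$.

In both cases, therefore,

$$\mathcal B(W)\ge\kappa h\operatorname{tr}(GQW)-O_\prec\big(hR\,(T^{-1}+T\sqrt{\Gamma/d})\big).$$

The factor $T^{-1}+T\sqrt{\Gamma/d}$ is polynomially small. By (14),

$$R\prec T^3\mathcal B(W)+1+dP. \tag{15}$$

**Step 4: conclusion.** We have $|\rho|\le\sqrt{R/d}+R/d$. Combining (13) and (15) gives

$$R\prec T^3\big(\mathcal E+\Gamma\sqrt{R/d}+\Gamma R/d\big). \tag{16}$$

Since $T^3\Gamma/d$ is polynomially small and $\Gamma^2/d\lesssim\mathcal E$, we get $R\prec T^6\mathcal E$. The exponent $a$ was arbitrary, so

$$\sum_{i\ \mathrm{active}}\min(d^2u_i^2,d|u_i|)\prec\mathcal E,\qquad |\rho|\prec\sqrt{\mathcal E/d},\qquad P\prec\mathcal E/d. \tag{17}$$

As $e_i=u_i\operatorname{tr}V_\ell$, this proves the first bound in (4).

The negative part $u^-$ is supported where $p^0>0$. With overwhelming probability there are at most $2k$ such points, and $u_i^-\le1/d$ at each. Hence

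$$|u|_1=2|u^-|_1+\sum_iu_i\prec\sqrt{\mathcal Ek}/d+\sqrt{\mathcal E/d}.$$

Since $k\ge d$, this is the second bound in (4). By (8) and $k\le N$,

$$\mathcal Ek/d^2\prec k/d^{7/4}+\sqrt k/d+\Gamma/d,$$

which proves the last assertion of Theorem 1.

For Theorem 2, put $\hat p_i=\min(p_i,p_i^0+1/d)$ on an active class $\ell$. By (17), $\hat p$ has total mass $\pi_\ell+o(1)$, and $|\hat p|^2\prec(\Delta+\mathcal E)/d^2\prec\Gamma/d^2$. It has $K_\ell$ nonzero entries. Cauchy–Schwarz gives $d^2/\Gamma\prec K_\ell$, and $d^2/\Gamma\asymp\min(N,d^{3/2})$. ∎

### 6.5. Proof of Theorems 3 and 4

*Proof of Theorem 3.* We have $\Delta\ge d^2/k\ge d^\delta$, so $\mathcal E\lesssim d^{-\delta/2}\Delta$. By Theorem 1, $|u|_1\prec d^{-\delta/4}$.

By (10), the matrix $\sum_iu_i^-X_i$ has polynomially small norm. Since $M_p\succeq M_{p^0}-\sum_iu_i^-X_i$, nondegeneracy gives $\|M_p^{-1}\|\prec1$.

Let $A=-\nabla\varphi(M_p)$, and call $i$ *tight* if $\langle A,X_i\rangle=b$. Every representative is tight, and for $\kappa=1$ the tight points are the contact points. If $p_i>0$, then

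$$b=\langle A,X_i\rangle\prec x_i^\top M_p^{-1}x_i\le1/p_i .$$

Thus $p_i\prec1/d$, and (17) improves to $d^2|u|^2\prec\mathcal E$. By (11) and (17), $\|W\|_F^2\prec\mathcal E$. The resolvent identity then gives

$$\|A-A_0\|_F^2\prec\mathcal E. \tag{18}$$

Put $\nu_\ell=\mu_\ell-\langle A-A_0,V_\ell\rangle$. By Lemma 3, every tight point of an active class satisfies

$$\langle A-A_0,\xi_i\rangle=b(t_\ell-s_i)_++\nu_\ell+O_\prec(\mathcal E). \tag{19}$$

Sum (19) over the class with weights $\min(p_i,p_i^0)$. These weights are supported on tight points with $s_i>t_\ell$, and their total is $\pi_\ell+o(1)$. By (11) and (18),

$$\nu_\ell\prec\sqrt{\mathcal E\Delta}\lesssim d^{-\delta/4}\Delta .$$

On the other hand, $b\eta\ge d^{-\delta/8-o(1)}\Delta$. So every tight point with $s_i\le t_\ell-\eta$ has $\langle A-A_0,\xi_i\rangle\ge b\eta/2$. If there are $n$ such points, (11) gives $n(b\eta)^2\prec(d^2+n)\mathcal E$. Since $\mathcal E/(b\eta)^2$ is polynomially small,

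$$n\prec\mathcal E/\eta^2\prec d^{-\delta/4}k .$$

An unselected point with $s_i\ge t_\ell+\eta$ has $|e_i|\ge\eta/2$. By (4), there are $O_\prec(\mathcal E/\eta^2)$ such points as well.

Finally, $\langle A-A_0,V_\ell\rangle\prec\sqrt{\mathcal Ed}$, which is polynomially smaller than $d$. By Lemma 3, a tight point of a dominated class therefore has $\langle A-A_0,\xi_i\rangle\gtrsim d$. By (11), there are $O_\prec(\mathcal E)$ such points, and $\mathcal E\prec d^{-\delta/2}k$. ∎

*Proof of Theorem 4.* Here $s-1\prec\sigma_\ell\prec d/N$ on each active class. Hence $(s-t_\ell)_+\prec d/N$, while its mean is of order $d/N$. It follows that $k_\ell\ge Nd^{-o(1)}$ and $\Delta\prec d^2/N$.

The function $f=(s-t_\ell)_+/\mathbb E_\ell(s-t_\ell)_+$ has mean one and satisfies $f\prec1$. Fix $a>0$ and a vector $v$ with $v^\top V_\ell v>0$. By the small-ball inequality, the event $(v^\top x)^2\le d^{-a}v^\top V_\ell v$ has polynomially small probability. Its probability after weighting by $f$ is therefore $o(1)$, uniformly in $v$. So $\mathbb E_\ell[fX]\succeq d^{-o(1)}V_\ell$, and the rule is nondegenerate.

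Theorem 3 now applies. Since $\|s-t_\ell\|_{L^2}\gtrsim d/N$, the small-ball inequality gives $\mathbb P_\ell(|s-t_\ell|\le\eta)\prec d^{-\delta/16}$. Binomial concentration yields $K_\ell=(1+o(1))k_\ell$.

To prove (5), drop the class index and note that $\mathbb E(s-t)_+=\kappa\sigma/\alpha$. Since $(s-t)_+\le|s-1|+(1-t)_+$, we have $1-t\ge\sigma/(2\alpha)$ when $\alpha\le1/2$. Chebyshev's inequality gives the lower bound, which is trivial for larger $\alpha$. For any $h>0$, the small-ball and Markov inequalities give

$$\mathbb P(s>t)\le\mathbb P(|s-t|\le h\sigma)+\frac{\kappa}{\alpha h}\lesssim\sqrt h+\frac1{\alpha h}.$$

Take $h=\alpha^{-2/3}$. ∎

### 6.6. Proof of the Corollaries

*Proof of Corollary 1.* Write the $j$-th coordinate as $\sqrt{v_j}\,\omega_j$, where $\omega_j$ has unit variance. The matrix $V$ is diagonal, with entries $V_{00}=1$ and $V_{jj}=\theta v_j/(\theta v_j+\lambda/\sqrt N)$. We have

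$$s-1=\sum_j\zeta_j,\qquad \zeta_j=b^{-1}V_{jj}^\kappa(\omega_j^2-1).$$

The inequalities of [4] give $\operatorname{Var}\omega_j^2\asymp1$. By (A3) and Cauchy–Schwarz, $\operatorname{tr}V^4\asymp d$. Hence $\sigma\asymp d^{-1/2}$.

We use a moderate deviation theorem [19, Chapter 3]. Suppose that independent centered variables satisfy $\mathbb E\zeta_j^2\le L^2$ and $|\mathbb E\zeta_j^q|\le(q!)^2L^{q-2}\mathbb E\zeta_j^2$ for all $q\ge3$. Suppose that their total variance $\sigma^2$ satisfies $\sigma/L\to\infty$. Then $\mathbb P(\sum_j\zeta_j>h\sigma)$ is asymptotic to the Gaussian tail $\bar\Phi(h)$, uniformly for $0\le h\le(\sigma/L)^c$, where $c>0$ is absolute.

Our variables satisfy these conditions with $L\asymp1/d$. The tail beyond the stated range is negligible by (7) and (A1). Writing $t=1+h\sigma$, equation (3) becomes $N\sigma\bar\Phi(h)/h\sim\kappa d$. Therefore

$$h\sim\sqrt{2\log(N/d^{3/2})},\qquad k\sim\kappa dh/\sigma=d^{3/2+o(1)} .$$

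By (8), $k\Delta\le d^{2+o(1)}$. The band $|s-t|\le\eta$ has probability $o(k/N)$, since $h\eta/\sigma\to0$.

By symmetry, $\mathbb EM(w^0)$ is diagonal. Since $(s-t)_+$ is nondecreasing in each $\omega_j^2$, the two are nonnegatively correlated, and so $\mathbb EM(w^0)\succeq H$. Theorem 3 proves (a).

For (b), put $j_*=(\theta\sqrt N/\lambda)^{1/\gamma}$, so that $V_{jj}=(1+(j/j_*)^\gamma)^{-1}$. Optimality of $\theta$ reads $\theta^2=\operatorname{tr}V^2$. Thus $\theta\ge1$, $j_*\to\infty$, and $\theta^2\lesssim j_*$. This gives $j_*\lesssim N^{1/(2\gamma-1)}=o(m)$.

Consequently $\operatorname{tr}V^q\asymp j_*$ for $q=1,2,3$, and $d\asymp j_*\asymp N^{1/(2\gamma-1)}$. Assumptions (A1)–(A3) hold for suitable $\delta$ and $c_0$. If $\gamma<5/4$, then $\alpha\asymp N/d^{3/2}\to0$, and Theorem 4 applies. If $\gamma>5/4$, part (a) applies. ∎

*Proof of Corollary 2.* The covariance is $(1+o(1))I$, and $|y|^2$ has density of order $m^{-1/2}$ on $[m-\sqrt m,m]$. So the score has density of order $\sqrt d$ on an interval of length of order $d^{-1/2}$ ending at its maximum.

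Let $h$ be the distance from $t$ to that maximum. Equation (3) gives $N\sqrt d\,h^2\asymp d$. Hence

$$k\asymp N\sqrt d\,h\asymp d^{3/4}\sqrt N,\qquad h\asymp d/k,\qquad \Delta\asymp d^2/k .$$

Rotational invariance and monotonicity of the weight in $|y|$ give $\mathbb EM(w^0)\succeq H$. Apply Theorem 3 with $\delta/3$ in place of $\delta$. Since $\eta=o(h)$, the band contains $o(k)$ points. ∎

## 7. Discussion

In the regimes covered here, SMRS works in two stages. A small population program divides the weight among the classes. Within each class, that weight goes to the points in the upper tail of one quadratic score. Log-concavity forces the score to concentrate, so the weight is spread over many points. This is why a model of effective dimension $d$ receives at least about $\min(N,d^{3/2})$ representatives.

Several cases remain open. We treat only the $\ell_{1,2}$ penalty, whereas [9] allows every $\ell_{1,q}$ with $q>1$. Outside the transition window, our asymptotic counts need the additional hypotheses of Theorem 3. We do not know whether the term $d^{1/4}$ in Theorem 1 is necessary for degenerate rules. Finally, when $k$ is of order $d^2$, the matrices $\xi_i$ of the selected points are no longer nearly orthogonal as a family, and we expect the rule (3) to need a correction.
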